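# Exact Constrained Ranking: Tight Hop Bounds in Fixed Dimension and a Nearly Linear Solver for Regular Attention Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking $n$ items under $m$ exposure constraints is a linear program with a piecewise linear dual in $m$ variables. Zhernov et al. proved that descending between neighboring nodes of this dual reaches an optimum in finitely many hops, for feasible, non-degenerate problems with equality constraints. We strengthen this in two ways, allowing inequalities and degenerate data. First, for feasible problems and fixed $m$, a suitable path from any node has $O(n^2)$ hops, and this order is optimal. Second, we give a randomized exact solver that leaves the node graph. If the positive gaps between consecutive attention scores form $q$ intervals, within each of which they differ by a factor of at most $2^\beta$, it uses $n\beta\,(m+q+\log n\beta)^{O(1)}$ expected arithmetic operations on arbitrary real metrics and thresholds. For DCG, fixed power-law and top-$K$ attention this is $n\,(m+\log n)^{O(1)}$. The solver uses strongly polynomial linear programming on small subproblems.

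## KEYWORDS

ranking, linear programming, monotone paths, arithmetic complexity

## 1 INTRODUCTION

A recommender system often has to maximize engagement while guaranteeing exposure to fresh, diverse or protected content. Under a position-based attention model, this is a linear program (LP) over doubly stochastic matrices [18]. One such program is solved per request, so its cost as a function of the number of items matters.

Zhernov et al. [21] solve the dual with the NodeHopper, which moves between points where the adjusted scores of some items tie. Their Theorem 3.5 guarantees finite convergence when the problem is feasible, all constraints are equalities, and a non-degeneracy assumption holds. Its proof bounds the number of hops only by the number of nodes, which can be of order $n^{2m}$. Inequalities are handled by a heuristic. We ask how many hops are really needed, and how fast the problem can be solved exactly by other means.

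### 1.1 Contributions

1. We extend the convergence theorem to inequalities and degenerate data. For every attention vector, some descending path has at most $\min\{4^m(n^2+m),\,(n+m)^{O(\log 2m)}\}$ hops. For fixed $m$, order $n^2$ is also necessary (Theorem 3.2).
2. For regular attention scores (Definition 2.1), we give an exact solver whose expected operation count is $n\beta$ times a fixed polynomial in $m$, $q$ and $\log n\beta$ (Theorem 3.3). It returns an optimal mixture of at most $m+1$ rankings, or a proof of infeasibility.

The solver is recursive, and the difficulty is to keep its overhead polylogarithmic. Losing even a factor of two per level would destroy the bound. We measure progress at all points simultaneously, in such a way that only a $1/\log n$ fraction of the recursive calls is wasted.

The second result has limits. It is not nearly linear for every attention vector: for exponential decay at a fixed rate the bound is quadratic in $n$, and in general it is only polynomial. It counts arithmetic operations and makes no claim about bit lengths or practical latency.

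### 1.2 Related work

**Ranking with exposure constraints:** The LP is due to Singh and Joachims [18], and [21] is our starting point. Kletti et al. [12] study the polytope of achievable exposures. Devanur and Gopi [6] solve a two-objective ranking problem in $O(n\log^2 n)$ randomized time.

**Exact methods with few constraints:** Multidimensional search [2, 15] gives bounds of the form $n\log^{O(m)}n$ for fixed $m$; see [10] for ordered objectives. The same type of objective occurs in rank regression, where Černý et al. [4] give an exact method whose cost depends on the bit length of the data. In Theorem 3.3 the exponent of the logarithm is independent of $m$, and the cost is independent of the magnitudes of the metrics.

**General linear programming:** OpenAI [17] gave a strongly polynomial algorithm, which Li, Tang and Fang [14] accelerated. Applied directly to a formulation with at least $n$ inequalities, the bound of [14] is at least $n^{50}$. We apply it only to programs of size polynomial in $m+q+\log n\beta$.

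**Borrowed techniques:** Our path bounds adapt the facet-counting arguments of Kalai [8] and Kalai and Kleitman [9], and parallel Larman's bound for polytopes [13]. The solver uses Clarkson's sampling and reweighting [5], the combination of reweighting with Helly's theorem (cf. [11]), barycentric spanners [3], and coreset peeling [1]. Extracting exact structure from approximate solutions goes back to Tardos [19].

## 2 FORMULATION OF THE RANKING PROBLEM

### 2.1 Problem description

Let $n\ge2$ and $m\ge1$. The data are a primary metric $c\in\mathbb R^n$, constraint metrics $M\in\mathbb R^{m\times n}$, thresholds $\theta\in\mathbb R^m$, and attention scores $a_1\ge\dots\ge a_n$. The problem is

$$\max_P\ c^\top Pa\quad\text{s.t.}\quad M_{\rm eq}Pa=\theta_{\rm eq},\quad M_{\rm neq}Pa\ge\theta_{\rm neq},\quad P\text{ doubly stochastic}.\tag{1}$$

**Notation:** We write $w_k=a_k-a_{k+1}$ and $t^+=\max(t,0)$. The $k$-th largest entry of $s$ is $s_{(k)}$, and $\mathrm{Top}_k(s)=s_{(1)}+\dots+s_{(k)}$. Logarithms are binary.

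**Definition 2.1. Regular attention:** For integers $q,\beta\ge1$, the vector $a$ is *$(q,\beta)$-regular* if $\{k:w_k>0\}$ is a union of $q$ disjoint intervals of indices, on each of which $\max w_k\le2^\beta\min w_k$. The intervals are given with the input.

Every non-constant $a$ is $(q,1)$-regular for some $q<n$. For constant $a$, problem (1) is trivial.

### 2.2 Model and tools

We count exact arithmetic operations, comparisons and random bits. Besides Helly's theorem, we use three known results.

**Explicit LPs:** An LP with real data, $p$ inequalities and $d$ variables can be solved in $O(dp^2+p^{50})$ operations. The output is a primal-dual optimal pair, an improving ray, or an infeasibility certificate [14, Theorem 1]. Clarkson's reduction [5] then gives $p\,(d+\log p)^{O(1)}$ expected operations.

**Nets [7]:** Draw $O(f(d\log f+\log(1/\gamma)))$ independent samples from a weighted family of linear inequalities in $d$ variables, where $f\ge2$. With probability at least $1-\gamma$, every point satisfying the sample violates at most a $1/f$ fraction of the weight.

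**Central cuts [20]:** Given a simplex in $\mathbb R^d$ and a halfspace whose boundary contains its centroid, $d^{O(1)}$ operations produce a simplex containing their intersection, with volume smaller by a factor $1-\Omega(d^{-2})$.

## 3 FAST ALGORITHMS FOR CONSTRAINED RANKING

### 3.1 Dual problem

Let $s(\lambda)=c+M^\top\lambda$ and $\Omega=\{\lambda:\lambda_{\rm neq}\ge0\}$. The dual of (1) minimizes over $\Omega$ the convex function

$$L(\lambda)=\sum_k a_k\,s_{(k)}(\lambda)-\theta^\top\lambda=a_n\sum_i s_i(\lambda)-\theta^\top\lambda+\sum_{k<n}w_k\,\mathrm{Top}_k(s(\lambda)).\tag{2}$$

If (1) is feasible, the minimum is attained and equals the optimum of (1). Otherwise $L$ is unbounded below on $\Omega$.

### 3.2 Theoretical foundations

**Definition 3.1. Nodes and hops:** Consider the arrangement of the hyperplanes $s_i(\lambda)=s_j(\lambda)$, for items with different columns of $M$, and $\lambda_k=0$, for inequality constraints $k$. A *node* is a vertex of this arrangement in $\Omega$. A *hop* follows an edge between two nodes. It is *descending* if $L$ strictly decreases.

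Under the hypotheses of [21], these are the nodes and neighbor moves defined there.

**THEOREM 3.2.** *Let $\nu=\binom n2+m+1$.*

*(a) If (1) is feasible, every maximal descending path ends at a minimizer of $L$. From every node, some such path has at most*
$$\min\{4^{m-1}\nu,\ (2\nu)^{1+\log(m+1)}\}$$
*hops. It can be found deterministically in $(n+m)^{O(1)}$ times that many operations.*

*(b) Let $n>m$, let $a$ be strictly decreasing, let $(c,M)$ be generic, and let all constraints be equalities. For every node there is a feasible $\theta$ such that every path from that node to the optimum has at least $\frac12\big(\binom n2/\binom{m+1}2-1\big)$ hops.*

PROOF. See Section 3.4. □

**THEOREM 3.3.** *Let $a$ be $(q,\beta)$-regular and let $c,M,\theta$ be arbitrary real data. A randomized algorithm, which is always correct and uses*
$$n\beta\,(m+q+\log n\beta)^{O(1)}$$
*expected operations, either certifies that (1) is infeasible or returns a minimizer of $L$ and an optimal mixture of at most $m+1$ rankings.*

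PROOF. See Section 3.5. □

### 3.3 The solver

#### 3.3.1 Instances

The recursion needs a class of problems that is closed under merging and freezing items.

A *list* has positions $1,\dots,3n+2$ with weights $b_j=\sum_{k\ge j}\tilde w_k$. Here $1\le\tilde w_k\le3n2^\beta$ for $n\le k\le2n+2$, and $\tilde w_k=0$ otherwise. The list is filled by *items*, each with an affine score $s_i(x)$ and a number of copies. Two items, the *markers*, have $n+1$ copies each. The other items have $n$ copies in total.

An *instance* $I$ consists of $q$ lists, an affine function, and a nonempty polyhedron $Q$. Each list is cut into intervals called *groups*, and each group is filled by its own items. An *order* $\pi$ arranges the items within every group. Let $\ell_\pi(x)$ be the affine function plus the sum, over positions, of weight times score. The objective and the *error* of an order are
$$F=\max_\pi\ell_\pi,\qquad e_\pi=F-\ell_\pi\ge0 .$$
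The maximum is attained by sorting. Groups with one item are absorbed into the affine function and are not stored. The size $|I|$ is one plus the number of stored items and inequalities.

**LEMMA 3.4.** *There is an instance with $N=q(n+2)$ items, at most $m+q$ inequalities, and variables $(\lambda,y)\in\mathbb R^{m+2q}$, such that $Q$ projects onto $\Omega$ and $\min\{F(\lambda,y):(\lambda,y)\in Q\}=L(\lambda)$ for each $\lambda\in\Omega$.*

The proof is in Appendix A. All later instances use subsets of these $N$ *original items*, with the same scores.

**Constants.** Put
$$\kappa=C_0\lceil m+q+\log n\beta\rceil,\quad\Lambda=2^{\beta+3\kappa^2},\quad\varepsilon=\Lambda^{-C_1},\quad f=\kappa(\kappa+1)+1,\quad r=\kappa f .$$
We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$ independent of $C_0$ and $C_1$. We choose $C_1$ large compared with these constants, and then $C_0$ large. The sum $\Gamma$ of all position weights is at most $2^{\beta+\kappa}$. Every instance will have fewer than $\kappa$ variables and size at most $2^\kappa/3$.

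Each randomized step is set to fail with probability at most $2^{-2\kappa}$. Until the end of Section 3.5 we assume that none fails.

#### 3.3.2 Partitions and walls

A *partition* $\mathcal P$ divides the items of each group into an ordered sequence of blocks. Let $F_{\mathcal P}$ be the maximum of $\ell_\pi$ over orders that respect $\mathcal P$, and put $S_{\mathcal P}=F-F_{\mathcal P}$. Let $d_{\mathcal P}(x)$ be the largest score difference within a block. If $\pi$ respects $\mathcal P$, then
$$S_{\mathcal P}\le e_\pi\le S_{\mathcal P}+\Gamma d_{\mathcal P}.\tag{3}$$

A *wall* is a pair $(i,j)$ in one group, with the block of $i$ before that of $j$, such that:

- (W1) $i$ is a marker, or some marker of the list lies after the block of $i$;
- (W2) $j$ is a marker, or some marker of the list lies before the block of $j$;
- (W3) the two blocks are consecutive, or one of $i,j$ is a marker.

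These conditions can be checked by counting positions. Let $\omega_{\mathcal P}$ be the maximum of $0$ and of $s_j-s_i$ over all walls. An order is a partition into singletons, with $S_\pi=e_\pi$ and $O(|I|)$ walls.

**LEMMA 3.5.** $\ \omega_{\mathcal P}\le S_{\mathcal P}\le N\Gamma\,\omega_{\mathcal P}$.

PROOF. Fix $x$ and sort each block. For a wall $(i,j)$, the first copy of $i$ is at position at most $2n+2$, and the last copy of $j$ is at a later position, at least $n+1$. The two weights therefore differ by at least $1$. If $s_j>s_i$, exchanging these copies gains at least $s_j-s_i$. No arrangement of copies has value above $F$, which gives the first inequality.

For the second, expand $F$ and $F_{\mathcal P}$ in prefix sums. Since the terms $k\tilde w_k$ sum to $\Gamma$, it suffices to show $s_j-s_i\le N\omega_{\mathcal P}$ whenever $\tilde w_k>0$ and, in one group, $i$ has a copy at position at most $k$ and $j$ has a copy after $k$. We may assume that they lie in different blocks.

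The copy of $j$ lies beyond position $n$. So if (W2) fails, a marker precedes $j$ in its block, and we replace $j$ by that marker. We treat $i$ symmetrically. This does not decrease $s_j-s_i$, and now (W1) and (W2) hold.

If $i$ or $j$ is a marker, the pair is a wall. If a marker lies in a block strictly between them, two walls connect them. Otherwise all items in the intermediate blocks satisfy (W1) and (W2), so a chain of at most $N$ walls connects them. □

We now homogenize. Write $z=(x,\tau)$, extend affine functions to linear ones, and let $\bar Q$ be the cone defined by $\tau\ge0$ and the homogenized inequalities of $Q$. All inequalities above extend to $\bar Q$. A vector $p\in\bar Q$ *separates* $\mathcal P$ if, at $p$, every item's score exceeds by at least $4$ the scores in all later blocks of its group.

**LEMMA 3.6.** *Suppose $p$ separates $\mathcal P$. Let $J$ be sublinear, nonnegative on $K=\{z\in\bar Q:\omega_{\mathcal P}(z)=0\}$, and satisfy $J(p)\le2$. Then $J\ge-S_{\mathcal P}/2$ on $\bar Q$.*

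PROOF. The vector $z+\frac14\omega_{\mathcal P}(z)p$ lies in $K$. Hence $0\le J(z)+\omega_{\mathcal P}(z)/2$, and Lemma 3.5 applies. □

#### 3.3.3 Subroutines

Every call has a *floor* $v_0$. It *exits* as soon as it finds $x\in Q$ with $F(x)\le v_0$. It also has a *threshold* $v$, which depends on its mode.

- In *test mode*, $v=v_0$.
- In *descent mode*, $v$ is the value of the best point of $Q$ found so far. This mode may call TEST$(I,t)$, which finds a point with $F\le t$ or reports that none exists. It begins with TEST$(I,v_0)$, so unless it exits we have $\min_QF>v_0$.

TEST will be built from test mode alone. Put $\eta=(F-v\tau)^+$. The threshold never increases, so upper bounds in terms of $F-v\tau$ or $\eta$ remain true later in the call.

**REFINE.** This subroutine contracts the error of an order wherever $F$ is below the threshold.

**LEMMA 3.7.** *Given $\pi$, REFINE either exits or returns a partition $\mathcal P$, a vector $p$ separating it, and an order $\pi'$ respecting it. For the current and every later threshold,*

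*(i) $d_{\mathcal P}(p)\le4N$ and $F(p)-v\tau(p)\le1$;*

*(ii) $d_{\mathcal P}\lesssim\eta+e_\pi$ on $\bar Q$;*

*(iii) $e_{\pi'}\le\Lambda\,(F-v\tau+\varepsilon e_\pi)$ on $\bar Q$.*

*It uses $|I|\beta\kappa^{O(1)}$ expected operations and, in descent mode, $O(\kappa)$ calls of TEST.*

The proof is in Appendices B and C.

**COMPRESS.** Given $\mathcal P$ and a budget $k$, join the items of each block in a path. View each edge as the linear function $h=s_i-s_j$. First select all edges incident to markers. Then, $2k$ times, select a *layer* of at most $\kappa$ unselected edges such that every unselected edge satisfies $|h|\le\Lambda\max_{h'\in\text{layer}}|h'|$ everywhere. Stop early if all remaining edges are identically zero. Appendix B.1 shows how to do this in $|I|\kappa^{O(1)}$ operations.

The components formed by the unselected edges are *cores*. Choose a representative in each core. Let $\chi(z)$ be the largest absolute score difference between an item and its representative, so $\chi\le d_{\mathcal P}$. If $\chi(z)>0$, each layer has an edge with $|h(z)|\ge\chi(z)/(N\Lambda)$. These $2k$ edges lie on disjoint paths, so
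$$\text{there are $k$ disjoint pairs with score differences in }\big[\chi(z)/(N\Lambda),\ d_{\mathcal P}(z)\big].\tag{4}$$

Replace each core by its representative, adding up the numbers of copies. A superscript $c$ denotes quantities after this contraction. It changes $F$, $F_{\mathcal P}$ and the value of any order of the cores by at most $\Gamma\chi$. Next, merge each maximal run of consecutive blocks that have at least two cores, and call the result $\mathcal P'$. Of any two consecutive blocks of $\mathcal P'$, one is a singleton. Thus $\mathcal P'$ has $O(|I|)$ walls.

The compressed instance $\hat I$ has the blocks of $\mathcal P'$ as groups, one new variable $\delta$, and objective
$$\hat F=F^c_{\mathcal P'}+\Lambda\delta .$$
Its polyhedron $\hat Q$ is given by $x\in Q$, $\delta\ge\chi$ and $\delta\ge\omega^c_{\mathcal P'}$, written as $O(|I|)$ linear inequalities. It stores at most two items per selected edge, hence $O(k\kappa)$ items. By Lemma 3.5,
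$$F(x)\le\hat F(x,\delta)\quad\text{on }\hat Q.\tag{5}$$

**Algorithm 1: ADVANCE$(I,\pi,k)$, for $k$ a power of $r$**

1. Apply REFINE to $\pi$, obtaining $\pi_1$. If $k=1$, return $\pi_1$.
2. Apply REFINE to $\pi_1$, obtaining $\mathcal P$ and $p$.
3. Build $\hat I$ with budget $k$. Let $\hat\pi$ be an order of the cores that respects $\mathcal P$. Give each inequality of $\hat Q$ weight $1$.
4. Repeat until $r$ calls have been accepted:
   - Sample a $1/f$-net of the weighted inequalities. Call ADVANCE on $\hat I$ restricted to the sampled inequalities, with order $\hat\pi$, budget $k/r$, and the same mode and floor.
   - In test mode, *accept* if the call did not exit. In descent mode, accept if it did not exit and TEST$(I,v')$ finds a point, where $v'$ is the call's final threshold. Use that point to update $v$.
   - If the call is accepted, replace $\hat\pi$ by its output. Otherwise record its exit point or best point, and double the weights of the inequalities that this point violates.
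   - If $f$ points have been recorded, find a point of $\hat Q$ in their convex hull by linear programming, and exit with its $x$-part.
5. Expand the cores of $\hat\pi$ to get an order $\pi_2$ of $I$. Apply REFINE to $\pi_2$ and return the resulting order $\pi_3$.

### 3.4 Proof of Theorem 3.2

**Proof that descent does not stall:** Let $A$ be a flat of the arrangement, and let $\lambda\in A$ be a node that does not minimize $L$ on $A\cap\Omega$. The segment toward a better point starts in a closed face contained in $A\cap\Omega$. The function $L$ is affine on this face, and its tangent cone at $\lambda$ is pointed. Hence an edge of the face descends from $\lambda$. Since $L$ is bounded below, the edge ends at a node. Taking $A=\mathbb R^m$ proves the first claim, as there are finitely many nodes.

**Exploring a flat:** Let $T(j,t)$ be the number of hops that suffices for the following task. Starting at a node of a $j$-dimensional flat $A$, grow a tree of descending hops in $A$. Stop when it contains a minimizer on $A\cap\Omega$, or when its nodes meet $t$ hyperplanes that do not contain $A$.

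There are fewer than $\nu$ hyperplanes, so it suffices to bound $T(m,\nu)$. Clearly $T(0,t)=T(j,1)=0$ and $T(1,t)\le t$.

In a set of hyperplanes already met, call $H$ *best* if it minimizes $\min_{A\cap H\cap\Omega}L$. After we reach that minimum, no strictly lower node lies on any hyperplane of the set.

**The linear bound:** Suppose $T(j-1,t)\le\gamma t$ for all $t$, with $\gamma\ge1$. We work in stages. A stage begins with one descending hop. Let $\mathcal H_0$ consist of one hyperplane through the new node that does not contain $A$.

In phase $i$ we have a set $\mathcal H_i$ of $2^i$ hyperplanes met in this stage. We explore $A\cap H$ for the best $H\in\mathcal H_i$, starting at a tree node on $H$, with target $2^{i+1}$. Either this gives $\mathcal H_{i+1}$, or it reaches a minimizer on $A\cap H\cap\Omega$. In the latter case we retire $\mathcal H_i$ and start the next stage at that minimizer. Retired hyperplanes are never met again.

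We stop once the retired and current hyperplanes number at least $t$. Through phase $i$, a stage costs at most $1+\gamma(2^{i+2}-2)\le4\gamma|\mathcal H_i|$. Summing over stages gives $T(j,t)\le4\gamma t$. Hence $T(m,\nu)\le4^{m-1}\nu$.

**The quasi-polynomial bound:** To meet $2t$ hyperplanes, first meet $t$. Then explore the best of them with target $2t$. If this reaches its minimizer, make one more hop and meet $t$ hyperplanes, which are necessarily new. Thus
$$T(j,2t)\le2T(j,t)+T(j-1,2t)+1 .$$
By induction, $T(j,2^i)+1\le2^i\binom{j+i}i\le(2(j+1))^i$. Take $\nu\le2^i<2\nu$.

In both constructions, the number of recursive calls obeys the same bounds up to a constant factor. Minima on flats and descending edges are found by LPs of polynomial size, using (9) in Appendix A. This proves (a).

**The lower bound:** For generic data, the ties at any point have a spanning forest with at most $m$ edges. So at most $\binom{m+1}2$ pairs are tied.

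The two ends of a generic line lie in cells with opposite orders. Choose a node in the closure of each cell. Along any path between these nodes, every pair is tied at some node. Such a path therefore has at least $\binom n2/\binom{m+1}2-1$ hops, and one of the two nodes is at least half that far from the given node.

Since $a$ is strictly decreasing, the subdifferential of $\sum_ka_ks_{(k)}(\lambda)$ at a node has full dimension. Choose $\theta$ in its interior at the farther node. That node is then the unique minimizer, and (1) is feasible. □

### 3.5 Proof of Theorem 3.3

**Measuring progress:** Fix $z$. Join two original items if their scores at $z$ differ by at most $\Delta$, and call the components *clusters at scale $\Delta$*. For a set $E$ of items, counted without copies, and $k\ge1$, define
$$\Phi_E(\Delta)=\sum_{\text{clusters }C}|C\cap E|\log|C\cap E|,\qquad\sigma^E_k(\Delta)=\tfrac12\min\{\Delta'\ge0:\Phi_E(\Delta')>\Phi_E(\Delta)-k\}.$$
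The minimum exists because $\Phi_E$ is a nondecreasing, right-continuous step function. We need four properties.

- (P1) $\sigma_k^E(\Delta)\le\Delta$, and it is nondecreasing in $\Delta$ and in $E$.
- (P2) $\sigma^E_{k'}(\sigma^E_k(\Delta))\le\sigma^E_{k+k'}(\Delta)$.
- (P3) $\sigma_k^E=0$ if $k>|E|\log|E|$.
- (P4) If $E$ contains $k$ disjoint pairs with differences in $[\Delta_0,\Delta]$, then $\sigma_k^E(\Delta)\ge\Delta_0/(2N)$.

In (P1), only monotonicity in $E$ needs comment. Splitting a cluster into parts of sizes $n_i$ lowers $\Phi_E$ by $(\sum n_i)\log\sum n_i-\sum n_i\log n_i$, which is nondecreasing in each $n_i$. For (P2), either $\sigma_k^E(\Delta)=0$ or $\Phi_E(\sigma_k^E(\Delta))\le\Phi_E(\Delta)-k$. Property (P3) is immediate. For (P4), each pair shares a cluster at scale $\Delta$ and is split at every scale below $\Delta_0/N$. For at least one member of the pair, $|C\cap E|$ at least halves. Hence $\Phi_E$ drops by at least $k$.

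**Proof that exits are valid:** Each rejection multiplies the total weight by at most $1+1/f$. Through $f$ rejections the total weight stays below $2^\kappa$, so each inequality is violated by at most $\kappa$ recorded points. Among $f$ recorded points, any $\kappa+1$ inequalities are therefore satisfied by a common one. By Helly's theorem, their convex hull meets $\hat Q$.

In test mode all recorded points have $\hat F\le v_0$. By convexity and (5), the exit is valid. In descent mode all recorded points have $\hat F<\min_QF$, so the same argument shows that $f$ rejections cannot occur.

**The invariant:** Let $E$ be the set of stored items. We claim that, unless ADVANCE$(I,\pi,k)$ exits, its output $\pi'$ satisfies
$$e_{\pi'}(z)\le\max\{\Lambda^2\eta(z),\ \sigma_k^E(e_\pi(z))\}\qquad\text{for all }z\in\bar Q,\tag{6}$$
where $\eta$ uses the final threshold. In descent mode we assume for now that TEST is correct.

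Fix $z$, and write $\Delta=e_\pi(z)$ and $\sigma=\sigma_k^E(\Delta)$. Suppose $k=1$. If $\Delta>0$, Lemma 3.5 gives a pair with difference in $[\Delta/\Lambda,\Delta]$, so $\Delta\lesssim\sigma$ by (P4). Lemma 3.7(iii) then gives $e_{\pi_1}\le\Lambda\eta+\sigma/2$, which implies (6).

**Adding up the accepted calls:** Let $k>1$. Write $S$ and $d$ for $S_{\mathcal P}(z)$ and $d_{\mathcal P}(z)$, with $\mathcal P$ from step 2. Lift $z$ to $\hat z$ by taking the least feasible $\delta$. Then $\hat z$ is feasible in every sampled instance. Contraction gives
$$S^c_{\mathcal P'}\le S^c_{\mathcal P}\le S+2\Gamma\chi .$$
Let $\hat e_t$ be the error of $\hat\pi$ at $\hat z$ after $t$ accepted calls, and put $\hat\eta=(\hat F(\hat z)-v\tau)^+$. The last display, (3) and Lemma 3.5 imply
$$\hat\eta\lesssim\eta+S+\chi,\qquad\hat e_0\lesssim S+d,\qquad e_{\pi_2}\lesssim\hat e_r+S+\chi .$$

Every accepted call has threshold at least $v$, and its stored items lie in $E$. By induction and (P1),
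$$\hat e_{t+1}\le\max\{\Lambda^2\hat\eta,\ \sigma^E_{k/r}(\hat e_t)\}.$$
By (P1) and (P2), the $r$ budgets add without loss. Therefore
$$e_{\pi_2}\lesssim\eta+S+\chi+\sigma_k^E(\hat e_0).\tag{7}$$

**Removing the term $S$:** Inequality (7) holds for every $z$, and it implies $e_{\pi_2}\lesssim\eta+S+d$. At $p$ we have $S=0$, so Lemma 3.7(i) gives $\varepsilon e_{\pi_2}(p)\le1$.

Lemma 3.7(iii), applied in step 5, shows that $F-v\tau+\varepsilon e_{\pi_2}\ge0$ on $\bar Q$. Thus $J=F_{\mathcal P}-v\tau+\varepsilon e_{\pi_2}$ satisfies the hypotheses of Lemma 3.6. That lemma yields $S\le2\eta+2\varepsilon e_{\pi_2}$. Substituting into (7) and absorbing the last term gives
$$e_{\pi_2}\lesssim\eta+\chi+\sigma_k^E(\hat e_0).\tag{8}$$

**Completing the induction:** Put $X=\max(d,\hat e_0)$. Lemma 3.7, applied in steps 1 and 2, and (3) give $X\lesssim\eta+\varepsilon\Delta$.

If $X>\Delta$, absorbing the last term gives $X\lesssim\eta$, and the last two terms of (8) are at most $X$. If $X\le\Delta$, then $\chi\lesssim\sigma$ by (4) and (P4), and $\sigma_k^E(\hat e_0)\le\sigma$. In both cases $e_{\pi_2}\lesssim\eta+\sigma$. Finally,
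$$e_{\pi_3}\le\Lambda(\eta+\varepsilon e_{\pi_2})\le(\Lambda+1)\eta+\sigma/2\le\max\{\Lambda^2\eta,\sigma\}.$$
This proves (6), with constants that do not grow with the depth.

**From the invariant to exact answers:** Let $k$ be the least power of $r$ above $|E|\log|E|$. Run ADVANCE from any order. Unless it exits, minimize $U=\ell_{\pi'}+\Lambda\omega_{\pi'}$ over $Q$, which is an explicit LP.

Lemma 3.5 gives $U\ge F$. By (6) and (P3), $U=F$ at every point with $F\le v$. In test mode with floor $t$, this implements TEST$(I,t)$, which justifies our assumption about descent mode. In descent mode, it produces a minimizer of $F$.

Apply descent mode to the instance of Lemma 3.4, with $v_0$ one less than the smallest value of $c^\top Pa$ over all rankings. An exit gives $\lambda\in\Omega$ with $L(\lambda)\le v_0$, which certifies infeasibility by weak duality. Otherwise we obtain a minimizer of $L$. Appendix D recovers the rankings.

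**Counting operations:** A recursion has depth $O(\log N)$, and each level adds one variable. This remains true when a TEST is nested in a descent, so the bounds of Section 3.3.1 hold for large $C_0$.

At depth $i\ge1$ there are at most $(r+f)^i\le3r^i$ calls, since $i\le\kappa$. Each has size $(k/r^i)\kappa^{O(1)}$. The sizes of all calls therefore sum to $(|I|+k)\kappa^{O(1)}$. A call's own work is its size times $\beta\kappa^{O(1)}$. Hence TEST costs $|I|\beta\kappa^{O(1)}$. In descent mode each call makes $\kappa^{O(1)}$ tests on its own instance, so the total cost is $n\beta\kappa^{O(1)}$.

For large $C_0$ there are at most $2^\kappa$ randomized steps. All of them succeed with probability at least $1-2^{-\kappa}$. We cut off a run at a constant multiple of the time bound and verify its output. This means checking the infeasibility certificate, or checking primal and dual feasibility and equality of the two values. If the check fails, we restart. The expected number of runs is constant. □

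## 4 STANDARD ATTENTION PROFILES

Theorem 3.3 specializes as follows. In every row $q=1$.

| Attention $a_k$ | $\beta$ | Expected operations |
|---|---|---|
| $1/\log(k+1)$, optionally zero after slot $K$ | $O(\log n)$ | $n(m+\log n)^{O(1)}$ |
| $k^{-\alpha}$, fixed $\alpha>0$ | $O(\log n)$ | $n(m+\log n)^{O(1)}$ |
| $1$ on the first $K<n$ slots, then $0$ | $1$ | $n(m+\log n)^{O(1)}$ |
| $B$-bit integers, strictly decreasing and then constant | $B$ | $nB(m+\log nB)^{O(1)}$ |
| $e^{-k/t}$, $1\le t\le n$ | $O(n/t)$ | $(n^2/t)(m+\log n)^{O(1)}$ |

For untruncated DCG attention and fixed $m$, Theorem 3.2(b) shows that no rule for choosing neighboring nodes can match this cost in the worst case. We report no experiments.

## 5 CONCLUSION

On feasible problems, descent between nodes converges with inequalities and degenerate data, and its optimal worst-case length is $\Theta(n^2)$ for fixed $m$. For DCG and similar attention profiles, an exact solution needs only $n(m+\log n)^{O(1)}$ expected arithmetic operations. We have not obtained this bound for all attention vectors. The exponent inherited from general linear programming is also large, and it would have to be reduced for practical use.

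## REFERENCES

[1] P. K. Agarwal, S. Har-Peled, H. Yu. 2008. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* 39.

[2] R. Agarwala, D. Fernández-Baca. 1992. Solving the Lagrangian dual when the number of constraints is fixed. *FSTTCS*, LNCS 652.

[3] B. Awerbuch, R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

[4] M. Černý, M. Rada, J. Antoch, M. Hladík. 2019. A class of optimization problems motivated by rank estimators in robust regression. arXiv:1910.05826.

[5] K. L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

[6] N. R. Devanur, S. Gopi. 2024. Ranking with multiple objectives. arXiv:2410.12139.

[7] D. Haussler, E. Welzl. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

[8] G. Kalai. 1992. A subexponential randomized simplex algorithm. *STOC*.

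[9] G. Kalai, D. Kleitman. 1992. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.* 26.

[10] J. Kalcsics, S. Nickel, J. Puerto, A. Tamir. 2002. Algorithmic results for ordered median problems. *Oper. Res. Lett.* 30.

[11] D. Kane, R. Livni, S. Moran, A. Yehudayoff. 2019. On communication complexity of classification problems. *COLT*.

[12] T. Kletti, J.-M. Renders, P. Loiseau. 2022. Introducing the Expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. arXiv:2202.03237.

[13] D. G. Larman. 1970. Paths on polytopes. *Proc. London Math. Soc.* 20.

[14] Y. Li, J. Tang, C. Fang. 2026. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

[15] N. Megiddo. 1984. Linear programming in linear time when the dimension is fixed. *J. ACM* 31.

[16] W. Ogryczak, A. Tamir. 2003. Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.* 85.

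[17] OpenAI. 2026. Work on strongly polynomial linear programming, as cited in [14].

[18] A. Singh, T. Joachims. 2018. Fairness of exposure in rankings. *KDD*.

[19] É. Tardos. 1986. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34.

[20] B. Yamnitsky, L. A. Levin. 1982. An old linear programming algorithm runs in polynomial time. *FOCS*.

[21] A. Zhernov, K. Dvijotham, I. Lobov, D. A. Calian, M. Gong, N. Chandrashekar, T. A. Mann. 2020. The NodeHopper: Enabling low latency ranking with constraints via a fast dual solver. *KDD*.

# Appendices

## A INSERTING THE MARKERS

We prove Lemma 3.4. Put $\varphi_k(t)=kt+\sum_i(s_i-t)^+$. For $1\le k<n$ we have the standard identity [16]
$$\mathrm{Top}_k(s)=\min_t\varphi_k(t),\qquad\text{attained on }[s_{(k+1)},s_{(k)}].\tag{9}$$

Fix an interval $[k_1,k_2]$ from Definition 2.1. Introduce variables $u\ge l$, and put $\psi_k=\min_{l\le t\le u}\varphi_k(t)$. Let $\tilde s$ consist of $s$ and $n+1$ copies of each of $u$ and $l$.

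We have $\tilde s_{(n+1)}\le u$ and $\tilde s_{(2n+2)}\ge l$. So for indices between $n$ and $2n+2$, identity (9) for $\tilde s$ has a minimizer in $[l,u]$. Hence
$$\mathrm{Top}_{n+1+k}(\tilde s)=(n+1)u+\psi_k\qquad(-1\le k\le n+1).\tag{10}$$

Put $A_k=\varphi_k(u)-\psi_k$ and $B_k=\varphi_k(l)-\psi_k$. Both are nonnegative. The first is nondecreasing in $k$, and the second is nonincreasing. With $\zeta=\min_{k_1\le k\le k_2}w_k/(3n)$, define
$$g=\sum_{k=k_1}^{k_2}w_k\psi_k+\zeta\Big(nA_{k_1}-\sum_{k=0}^{k_1-1}A_k\Big)+\zeta\Big(nB_{k_2}-\sum_{k=k_2+1}^{n}B_k\Big).$$
Both brackets are nonnegative, so $g\ge\sum_{k=k_1}^{k_2}w_k\mathrm{Top}_k(s)$. Equality holds at $u=s_{(k_1)}$ and $l=s_{(k_2)}$.

Since $\varphi_{-1}$ decreases and $\varphi_{n+1}$ increases,
$$\varphi_k(u)=\psi_{-1}+(k+1)u,\qquad\varphi_k(l)=\psi_{n+1}-(n+1-k)l .$$
Thus $g$ is a linear function of $u,l$ plus a combination of $\psi_{-1},\dots,\psi_{n+1}$. The coefficients are $\zeta(n-k_1)$ and $\zeta k_2$ at the two ends, between $w_k-2n\zeta$ and $w_k$ on $[k_1,k_2]$, and $\zeta$ elsewhere. All lie in $[\zeta,\,3n2^\beta\zeta]$.

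By (10), $g$ is a linear function plus the objective of one list, forming a single group, with scores $\zeta\tilde s$. Do this for each of the $q$ intervals and use (2). □

## B FINDING THE PARTITION

### B.1 Spanners

**LEMMA B.1.** *Let $C\subseteq\mathbb R^D$ be a finite set or a nonempty polyhedron. With $2D$ linear optimizations over $C$ we can find linearly independent vectors, each a member or a recession direction of $C$, that span $C$. In the expansion of any $z\in C$, the coefficients of the members have absolute values summing to at most $2^D$.*

PROOF. For $t=1,\dots,D$, take a nonzero functional $\phi_t$ vanishing on $p_1,\dots,p_{t-1}$.

- If $\phi_t$ is unbounded on $C$, let $p_t$ be a recession direction on which it is nonzero.
- If it vanishes on $C$, let $p_t$ be an auxiliary vector on which it is nonzero.
- Otherwise let $p_t\in C$ maximize $|\phi_t|$.

These vectors form a basis. For $z=\sum\alpha_tp_t\in C$ we have $\phi_t(z)=\sum_{j\ge t}\alpha_j\phi_t(p_j)$. A bounded functional vanishes on all recession directions. Downward induction gives $\alpha_t=0$ for auxiliary vectors and $|\alpha_t|\le2^{D-t}$ for members. Discard the auxiliary vectors. □

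For COMPRESS, keep the unselected edges at the leaves of a balanced binary tree. Each inner vertex stores the output of Lemma B.1 for the edges stored at its children. The root stores a layer, since $(2^\kappa)^{\lceil\log N\rceil}\le\Lambda$. Deleting an edge costs $\kappa^{O(1)}$ operations.

### B.2 The SPLIT subroutine

REFINE begins by minimizing $U=\ell_\pi+\Lambda\omega_\pi$ over $Q$. By Lemma 3.5,
$$F\le U\le F+\Lambda e_\pi .$$
If the infimum is at most $v_0$, we exit. Otherwise call it $u_0$. After updating the best point, $v\le u_0$ in both modes.

For $t\le u_0$, let $C_t=\{z\in\bar Q:U(z)-t\tau\le1\}$. For a pair $h=s_i-s_j$ in one group, put $\rho_h(t)=\sup_{C_t}|h|$. This is nondecreasing in $t$. When finite, it is the least constant such that $|h|\le\rho_h(t)(U-t\tau)$ on $\bar Q$.

SPLIT$(t,R)$ finds $p\in C_t$, sorts each group at $p$, and cuts at all gaps larger than $R$. It guarantees
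$$h\text{ is cut}\ \Rightarrow\ \rho_h(t)>R,\qquad h\text{ is uncut}\ \Rightarrow\ \rho_h(t)\le\Lambda R,\tag{11}$$
where a pair is *cut* if its items lie in different blocks.

The first implication holds for any $p\in C_t$. For the second, apply Lemma B.1 to $C_t$. Draw independent coefficients uniformly from $\{1,\dots,G\}/(G\kappa)$, with $G=2^{5\kappa}$. Let $p'$ be the resulting combination of members, and $p''$ that of recession directions. Since $0\in C_t$, we have $p'\in C_t$.

Fix $h$ and condition on all but one coefficient. With probability at least $1-2/G$, both of the following hold:

- $|h(p')|$ is at least $1/(2G\kappa)$ times the largest value of $|h|$ on the chosen members;
- $h(p'')\ne0$, unless $h$ vanishes on all chosen directions.

A union bound covers all pairs. Let $p=p'+\xi p''$, where $\xi$ is so large that $|h(p)|>NR$ whenever $h(p'')\ne0$. Sorting the scores at $p'$ and $p''$ gives such a $\xi$. An uncut pair has $|h(p)|\le NR$. It therefore vanishes on the chosen directions, and $\rho_h(t)\le2^\kappa\cdot2G\kappa\cdot NR\le\Lambda R$.

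### B.3 Choosing the scale

We produce $\mathcal P$ and $p$ that satisfy Lemma 3.7(i) and
$$d_{\mathcal P}\lesssim U-v\tau\le F-v\tau+\Lambda e_\pi\quad\text{on }\bar Q.\tag{12}$$
This implies Lemma 3.7(ii). In test mode, SPLIT$(v_0,4)$ suffices.

In descent mode, we collect *low* values $t<\min_QF$ and *high* values $t\in[v,u_0]$, starting with $v_0$ and $u_0$. We run SPLIT$(t,4\Lambda)$ at each low value and SPLIT$(t,8\Lambda^2)$ at each high value.

Two items are *linked* if a chain of pairs joins them, each pair being uncut at some high value. A pair is *open* if it is uncut at every low value and its items are not linked. By sorting the labels of these two equivalence relations, we can sample an open pair uniformly.

For an open pair define
$$t_h=\min_Q\big(U-|h|/(8\Lambda^2)\big),$$
which takes two explicit LPs. We have $\rho_h(t)\le8\Lambda^2$ exactly when $t\le t_h$. So (11) gives $v_0\le t_h<u_0$.

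Pick a random open pair $h$ and call TEST$(I,t_h)$.

- If it finds a point, $t_h$ is high. By (11), every open $h'$ with $t_{h'}\ge t_h$ becomes linked.
- Otherwise $t_h$ is low. Every open $h'$ with $t_{h'}\le t_h$ has $\rho_{h'}(t_h)\ge8\Lambda^2$, as the minimizer defining $t_{h'}$ shows. By (11), it is cut.

With probability at least $1/2$, a round closes at least a quarter of the open pairs. After $O(\kappa)$ rounds none remains, except with probability $2^{-2\kappa}$.

Now run SPLIT$(t,4)$ at the largest low value $t$. Every threshold exceeds $t$, so (i) holds. A pair that is uncut here has $\rho_h(t)\le4\Lambda$. It was therefore uncut at every low value, and so its items are linked. Each pair $h'$ in the chain satisfies $|h'|\le8\Lambda^3(U-v\tau)$, since $v$ is at most every high value. This proves (12).

## C REFINE SUBROUTINE

Let $K$ be as in Lemma 3.6, and let $K_1$ be its slice $\tau=1$. Adding a multiple of $p$ to a point of $Q$ and rescaling shows that $K_1$ is nonempty. On $K$ we have $F=F_{\mathcal P}$.

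**Linear programs over $K_1$:** There may be $|I|^2$ walls, so we use Clarkson's sampling argument [5]. Truncate the objective from below at $v_0-1$, and write each variable as a difference of nonnegative ones. Always take the lexicographically smallest optimum. Then some set of $O(\kappa)$ constraints determines the solution.

In each round, solve with the explicit constraints, the walls collected so far, and the walls among $|I|\kappa^{O(1)}$ random pairs. By the net bound, at most $|I|$ walls are violated. List them by sorting each block, and collect them. Unless the solution is feasible, one of them is a new member of the determining set. Thus $O(\kappa)$ rounds suffice, and the last round also supplies dual multipliers.

**A model for each direction:** Apply Lemma B.1 to the differences of consecutive items within blocks. This gives independent linear functions $\mathbf h=(h_1,\dots,h_j)$ with $\|\mathbf h\|_\infty\le d_{\mathcal P}$. Two orders respecting $\mathcal P$ differ in value by $g\cdot\mathbf h$ for some $g$ with $\|g\|_1\le\Gamma N2^\kappa\le\Lambda$.

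Given $y_t\in\mathbb R^j$, choose any $z$ with $\mathbf h(z)=y_t$ and sort each block there. Let $\ell_t$ be the value function of the resulting order. Any other respecting order has value $\ell_t+g\cdot\mathbf h$ with $g\cdot y_t\le0$. Hence
$$F_{\mathcal P}\le\ell_t+\Lambda\|\mathbf h-\xi y_t\|_\infty\qquad\text{for all }\xi\ge0 .$$

Minimize the right side over $K_1$ and $\xi\ge0$. Either we exit, or, after updating the best point, the minimum is at least $v$. LP duality then gives a vector $\mu_t$ with
$$\|\mu_t\|_1\le\Lambda,\qquad\mu_t\cdot y_t\le0,\qquad\ell_t+\mu_t\cdot\mathbf h\ge v\tau\ \text{ on }K.\tag{13}$$

**Cutting:** Let $\varepsilon_0=\varepsilon\Lambda^{-C}$ for a sufficiently large absolute constant $C$. Start with a simplex of volume at most $(4j)^j$ that contains $[-2,2]^j$. At step $t$, let $y_t$ be its centroid, and keep the half $\mu_t\cdot(y-y_t)\ge0$. We claim that after $T=O(\kappa^3\log(\Lambda/\varepsilon_0))=\beta\kappa^{O(1)}$ steps,
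$$\max_t\ell_t+\varepsilon_0\|\mathbf h\|_\infty\ge v\tau\quad\text{on }K.\tag{14}$$

If $j=0$ or some $\mu_t=0$, this follows at once from (13), and we stop. Otherwise suppose that $z$ violates (14). Then $\mu_t\cdot\mathbf h(z)>\varepsilon_0\|\mathbf h(z)\|_\infty$ for every $t$. In particular $\mathbf h(z)\ne0$. The cube of radius $\varepsilon_0/\Lambda$ around $\mathbf h(z)/\|\mathbf h(z)\|_\infty$ then survives every cut. This contradicts the decrease in volume.

**Choosing one order:** Minimize the left side of (14) over $K_1$. The dual solution gives convex weights $\alpha_t$ such that
$$J=\sum_t\alpha_t\ell_t+\varepsilon_0\|\mathbf h\|_\infty-v\tau$$
is nonnegative on $K$. Lemma 3.7(i), already proved, gives $J(p)\le2$. So $J\ge-S_{\mathcal P}/2$ on $\bar Q$ by Lemma 3.6.

Let $\pi'$ be the order with the largest weight, which is at least $1/T$. We may take $2\le T\le\Lambda/2$. Then
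$$F-v\tau+\varepsilon_0\|\mathbf h\|_\infty=J+S_{\mathcal P}+\sum_t\alpha_t(F_{\mathcal P}-\ell_t)\ \ge\ \frac{S_{\mathcal P}}2+\frac{F_{\mathcal P}-\ell_{\pi'}}T\ \ge\ \frac{e_{\pi'}}T .$$

By (12) and the choice of $\varepsilon_0$, the left side is at most $(1+\varepsilon/\Lambda)(F-v\tau+\varepsilon e_\pi)$. The last factor is therefore nonnegative, and $e_{\pi'}\le2T(F-v\tau+\varepsilon e_\pi)$. This proves (iii). We solved $\beta\kappa^{O(1)}$ programs of cost $|I|\kappa^{O(1)}$ and one of cost $(|I|+T)\kappa^{O(1)}$, which completes the proof of Lemma 3.7. □

## D RECOVERING THE RANKINGS

Suppose (1) is feasible, and let $v^*=\min_\Omega L$. Add the constraint $c^\top Pa\ge v^*$. Replace the objective by a vector $c'$ with independent entries uniform in $\{1,\dots,G'\}$, where $G'=2^{2\kappa}n^{2(m+2)}$. This problem is feasible, has $m+1$ constraints, and has the same attention scores. Solve its dual as in Section 3.5, and let $s$ be the resulting score vector.

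Fix a forest with $m+2$ edges on the items. The corresponding differences of constraint columns lie in $\mathbb R^{m+1}$, so they are linearly dependent. The incidence vectors of a forest are independent. Hence its edges can all be tied only if $c'$ satisfies a fixed nontrivial linear equation, which has probability at most $1/G'$. By a union bound, at most $2(m+1)$ items are involved in ties of $s$, except with probability $2^{-2\kappa}$.

By complementary slackness, an optimal mixture uses only exposure vectors that maximize the inner product with $s$. Each such vector comes from a ranking sorted by $s$. We may therefore freeze all untied items at their sorted positions.

An LP with $O(m^2)$ variables now finds a doubly stochastic assignment of the tied items to the remaining positions that satisfies all $m+1$ constraints. It is optimal for (1). Its Birkhoff–von Neumann decomposition uses $O(m^2)$ rankings. A basic optimal solution of (1) restricted to mixtures of these rankings uses at most $m+1$ of them. □
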